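# Beating Random Sampling in Algorithm Configuration with Crossover and Low-Order Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm configuration (AC) methods with guarantees typically assume that a proportion $\alpha$ of all configurations is good, and then sample on the order of $1/\alpha$ configurations. We study how far structure can reduce this budget. Let $L=\ln(1/\alpha)$ and let every parameter take a bounded number of values. We prove that *every* set of proportion $\alpha$ contains, with probability at least $3/4$, an offspring of a random crossover with $L^{o(1)}$ parents and $L^{1+o(1)}$ blocks, regardless of the number of parameters.

For landscapes whose interactions have a fixed order $d$, we then show that $L^{d+o(1)}$ exact evaluations are necessary and sufficient to reach the best $\alpha$-quantile. If the costs are bounded and have order $d$ on each instance, one reused set of $L^{1+o(1)}/\epsilon^2$ instances gives accuracy $\epsilon$, which is also optimal up to $L^{o(1)}$. Finally, for every class of landscapes that is closed under tying parameters together, random sampling can be beaten by a power of $1/\alpha$ if and only if exhaustive search can be beaten by an exponential factor. Our budgets count evaluations and instances, not computation time.

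## 1 Introduction

Algorithm configuration is the task of choosing parameters for which a target algorithm performs well on a distribution of instances. As the configuration space is far too large to enumerate, guarantees are usually stated relative to its best $\alpha$-fraction. They are obtained by drawing about $1/\alpha$ configurations at random and comparing them efficiently. This quickly becomes expensive: if only twenty binary parameters have to be set correctly, $1/\alpha$ exceeds a million.

Heuristic configurators instead modify and recombine configurations (Hutter et al., 2009; Ansótegui et al., 2009). Anonymous (2027) point out that this use of structure lacks a theoretical foundation, and propose LoRe-AC-Band, which samples locally and reuses observations. However, their guarantee for local sampling applies only after global sampling has found an $\epsilon/2$-optimal configuration. The factor $1/\alpha$ therefore remains. This leaves open which structure removes that factor, and what replaces it.

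In this work, we show that $L=\ln(1/\alpha)$ plays the role of the dimension of an AC problem. For parameters with domains of bounded size, we obtain three results.

1. **Dimension reduction for arbitrary landscapes.** A random crossover with $L^{1+o(1)}$ blocks retains a configuration from the best $\alpha$-fraction with probability at least $3/4$ (Theorem 3 and Corollary 4).
2. **The optimal exponent for low-order landscapes.** If at most $d$ parameters interact at a time, the minimax number of exact evaluations is $L^{d+o(1)}$ (Corollary 7). This is exponentially smaller than $1/\alpha$, and needs neither sparsity nor a bound on the number of parameters.
3. **A characterization of useful structure.** For every class closed under tying parameters, a polynomial saving, a subpolynomial budget and a polylogarithmic budget in $1/\alpha$ are each equivalent to the corresponding improvement over exhaustive search (Theorem 10).

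The first result and the upper bound in the second extend to large domains under a probabilistic local assumption.

## 2 Algorithm Configuration

**Problem formulation.** The configuration space is $\Theta=\Theta_1\times\dots\times\Theta_m$, with finite domains $\Theta_j$ and uniform distribution $\mu$. Numerical parameters are thus discretized. Running configuration $\theta$ on instance $i$ incurs cost $c(i,\theta)$, where any random seed is part of the instance. Instances are drawn independently from an unknown distribution $\mathcal P$. The *landscape* is $f(\theta)=\mathbb E_{i\sim\mathcal P}\,c(i,\theta)$. We do not consider costs that depend on a set of competitors.

Let $Q_\alpha(f)=\min\{t:\mu(f\le t)\ge\alpha\}$. The **goal** is to find an **$(\alpha,\epsilon)$-optimal configuration**, that is, one with
$$f(\theta)\le Q_\alpha(f)+\epsilon .$$
Under the common assumption that a proportion $\alpha$ of $\Theta$ is near-optimal, every $(\alpha,0)$-optimal configuration is near-optimal.

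A *run* reveals $c(i,\theta)$. An *exact evaluation* reveals $f(\theta)$, as when $f$ is the mean cost on a fixed training set. Throughout, $L=\ln(1/\alpha)\ge2$.

**Interaction order.** A function $g$ on a product space has *order $d$* if
$$g(\theta)=\sum_{S\subseteq[m],\ |S|\le d} g_S(\theta_S)$$
for arbitrary functions $g_S$. Equivalently, its functional ANOVA decomposition has no component involving more than $d$ parameters. An example is any forest of decision trees of depth $d$. Empirically, low-order components often explain much of the variation in performance (Hutter et al., 2014).

## 3 Related Work

The guarantees for large spaces of Kleinberg et al. (2019), Weisz et al. (2020), Brandt et al. (2023) and Graham & Leyton-Brown (2024) all rely on $\Omega(1/\alpha)$ sampled configurations. Without structure this is unavoidable. Harmonica (Hazan et al., 2018) exploits low order together with sparsity, and its budget depends on both the sparsity and $m$. Learning a general order-$d$ landscape takes on the order of $m^d$ evaluations. Isomura (2021) reports a quadratic speedup from crossover for a particular class of cost functions. We are not aware of an earlier bound for general order-$d$ landscapes that is polylogarithmic in $1/\alpha$ and independent of $m$. Two lines of work are close to our techniques.

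**Random embeddings.** REMBO (Wang et al., 2016) and HeSBO (Nayebi et al., 2019) search a random subspace, assuming that only a few directions matter. For general Lipschitz objectives, the bounds of Cartis et al. (2021) depend on the ambient dimension. Klartag & Regev (2011) show that random subspaces sample small subsets of the sphere. Closest to our setting, Amireddy et al. (2024) use hypercontractivity and a second moment to show that randomly tying Boolean variables yields a good sampler. Appendix D adapts their construction and argument. That construction needs $\Omega(L^2)$ blocks, so interpolation on it only gives the budget $L^{2d}$.

**Spread measures.** To reach the exponent $d$, we use more parents, higher moments and the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Lovett et al. (2022) apply this lemma to distributions with high entropy on every set of blocks. We prove that a random partition creates such a distribution inside the good set. This step is related in spirit to the entropy sampling lemma of Nisan & Zuckerman (1996).

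## 4 BlockCrossover

The main idea is to split the parameters into $B$ random blocks and to let each block be inherited from any one of $q$ random parents. Algorithm 1 makes no evaluations.

> **Algorithm 1** BlockCrossover
>
> **Input:** number of blocks $B$, number of parents $q$
> 1. Assign each parameter $j$ to a block $h(j)\in[B]$, independently and uniformly.
> 2. Draw parents $\theta^1,\dots,\theta^q\sim\mu$ independently.
> 3. **Return** the map $\Phi:[q]^B\to\Theta$ given by $\Phi(y)_j=\theta_j^{\,y_{h(j)}}$.

We call the configurations $\Phi(y)$ the *offspring*. Each offspring has distribution $\mu$, but different offspring are strongly dependent. Every parameter of $\Phi(y)$ depends on a single entry of $y$. Hence, if $g$ has order $d$ on $\Theta$, then $g\circ\Phi$ has order $d$ on $[q]^B$.

## 5 Cross-AC

Let $\mathcal N_d$ be the set of $z\in[q]^B$ with at most $d$ entries different from $1$. Its size is
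$$D=\sum_{j\le d}\binom Bj(q-1)^j\le(Bq)^d .$$
The configurations $\Phi(z)$ with $z\in\mathcal N_d$ form a local neighborhood of the first parent: they differ from it in at most $d$ blocks. An order-$d$ function is determined by its values on $\mathcal N_d$ (Lemma 13). Algorithm 2 therefore runs only this neighborhood, and reuses the observations to compute the costs of all $q^B$ offspring.

> **Algorithm 2** Cross-AC
>
> **Input:** $B$, $q$, order $d$, number of epochs $E$, number of instances $n$
>
> **Initialization:** draw $i_1,\dots,i_n\sim\mathcal P$
> 1. **For** $e=1,\dots,E$:
>    - Set $\Phi_e\leftarrow$ BlockCrossover$(B,q)$.
>    - For each $z\in\mathcal N_d$, record the mean cost of $\Phi_e(z)$ on $i_1,\dots,i_n$.
>    - Let $\hat f_e$ be the order-$d$ function on $[q]^B$ that interpolates these values.
> 2. **Return** $\Phi_e(y)$ for a pair $(e,y)$ that minimizes $\hat f_e(y)$.

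When exact evaluations are available, they replace the mean costs. Step 2 can be done by enumeration and does not call the target algorithm.

## 6 Crossover with Probabilistic Tolerance

It remains to show that some offspring is good. This cannot hold without any condition. If one parameter has $1/\alpha$ values and only one of them works, every method needs $\Omega(1/\alpha)$ evaluations, even for $d=1$. The following local property excludes this case.

**Definition 1** (Tolerance). Let $\gamma\in(0,1]$. A set $A\subseteq\Theta$ is *$\gamma$-tolerant* if, for every $\theta\in A$ and every $j$, resampling $\theta_j$ uniformly yields a configuration in $A$ with probability at least $\gamma$.

**Assumption 2** (for a function $g$ and a threshold $t$). The set $\{g\le t\}$ contains a $\gamma$-tolerant set of proportion at least $\alpha$.

If all domains have at most $M$ values, then **every set is $1/M$-tolerant**, so Assumption 2 holds automatically with $t=Q_\alpha(g)$. For large domains, any union of boxes whose sides have relative size at least $\gamma$ is $\gamma$-tolerant. No metric or continuity is involved. The proof of the following theorem is deferred to Appendix A.

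**Theorem 3** (Crossover retains rare sets). *There is a universal constant $C_0$ with the following property. Let $A\subseteq\Theta$ be $\gamma$-tolerant with $\mu(A)\ge\alpha$, and let $r\ge1$ be an integer. If*
$$B\ge r(r+1)\gamma^{-r}L\qquad\text{and}\qquad q\ge C_0B^{1/r}\ln B,$$
*then with probability at least $3/4$ some offspring of BlockCrossover$(B,q)$ lies in $A$.*

Intuitively, membership in $A$ requires about $L$ units of information. A random partition distributes this requirement so evenly that each block needs only a few alternatives.

**Corollary 4.** *Fix $\gamma$, let $r=\lceil\sqrt{\ln L}\rceil$, and take the smallest admissible integers $B$ and $q$. Then*
$$B=L\,e^{O(\sqrt{\ln L})}=L^{1+o(1)},\qquad q=e^{O(\sqrt{\ln L})}=L^{o(1)} .$$

This follows by substitution, using $L^{1/r}\le e^{\sqrt{\ln L}}$. The bound is nearly tight, since for $\mu(A)=\alpha$ a union bound over the offspring forces $B\ln q\ge L-\ln(4/3)$.

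The additional parents matter. Suppose that $A$ prescribes the values of $\log_2(1/\alpha)$ binary parameters and that we use just two complementary parents. If two of these parameters share a block, all offspring miss $A$ with probability at least $1/2$. By the birthday paradox, success probability $3/4$ then requires $B=\Omega(L^2)$.

## 7 Theoretical Guarantees for Cross-AC

In this section, $B$ and $q$ are chosen as in Corollary 4, so $D=L^{d+o(1)}$. All $o(1)$ terms refer to $\alpha\to0$ with $d$ and $\gamma$ fixed, and do not depend on $m$ or on the landscape. The upper bounds are proved in Appendix B.

**Theorem 5** (Sufficient budget). *Let $f$ and $t$ satisfy Assumption 2, let $\delta,\epsilon\in(0,1)$, and put $E=\lceil\log_4(2/\delta)\rceil$.*

*(a) If $f$ has order $d$, Cross-AC with exact evaluations makes $E\cdot L^{d+o(1)}$ evaluations and returns $\theta$ with $f(\theta)\le t$ with probability at least $1-\delta$.*

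*(b) Suppose that every $c(i,\cdot)$ has order $d$ and values in $[0,1]$. Then Cross-AC, running $E\cdot L^{d+o(1)}$ configurations on one shared set of*
$$n=\Big\lceil\frac{2}{\epsilon^2}\ln\frac{4Eq^B}{\delta}\Big\rceil=\frac{L^{1+o(1)}+O(\ln(1/\delta))}{\epsilon^2}$$
*instances, returns $\theta$ with $f(\theta)\le t+\epsilon$ with probability at least $1-\delta$.*

Cross-AC chooses all its runs in advance, so they can be executed in parallel. The next theorem, proved in Appendix C, shows that adaptive methods cannot improve the exponent of the number of evaluations in (a) or of the number of instances in (b).

**Theorem 6** (Necessary budget). *Let $\Theta=\{0,1\}^m$ with $m=\lfloor\log_2(1/\alpha)\rfloor$. Consider randomized adaptive methods with success probability at least $2/3$.*

*(a) Finding an $(\alpha,0)$-optimal configuration of every order-$d$ landscape requires more than $m/25$ exact evaluations if $d=1$. If $d\ge2$ and $N=\binom md\ge10$, it requires at least $N/(4\ln(100N))$.*

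*(b) Let $0<\epsilon\le1/16$. Finding an $(\alpha,\epsilon)$-optimal configuration whenever all $c(i,\cdot)$ have order $1$ and values in $[0,1]$ requires more than $m/(12800\epsilon^2)$ instances, however many runs are made.*

Together, the two theorems determine the minimax rate.

**Corollary 7.** *Fix $d\ge1$ and $M\ge2$. Over all order-$d$ landscapes with any number of parameters, each taking at most $M$ values, the minimax number of exact evaluations for finding an $(\alpha,0)$-optimal configuration with probability $2/3$ is*
$$\big(\ln(1/\alpha)\big)^{d+o(1)} .$$

A polylogarithmic dependence on $1/\alpha$ persists when only the mean cost is close to order $d$, and when only the outcomes of duels are observed. We combine Theorem 3 with standard misspecified regression (cf. Lattimore et al., 2020) and with the inference argument of Kane et al. (2017), respectively.

**Proposition 8** (Weaker structure and feedback). *Let $g$ have order $d$, and let $g$ and $t$ satisfy Assumption 2. Each of the following can be achieved with probability at least $2/3$.*

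*(a) Let the costs be arbitrary in $[0,1]$, let $\mathbb E_\mu(f-g)^2\le\eta^2$ and let $\epsilon\in(0,1)$. Then $L^{d+1+o(1)}/\epsilon^2$ runs yield $\theta$ with $g(\theta)\le t+\epsilon+10\eta\sqrt D$.*

*(b) Let $c(i,\theta)=\psi_i(g(\theta))$ for unknown strictly increasing functions $\psi_i$. Then $L^{d+1+o(1)}$ duels yield $\theta$ with $g(\theta)\le t$. A duel runs two configurations on one instance and reports only the winner or a tie.*

Part (b) covers, for example, unbounded runtimes that are the product of an instance hardness and of positive effects of at most $d$ parameters each.

## 8 Which Structure Beats Global Sampling?

We now turn to structural assumptions in general. Fix $M\ge2$ and $\epsilon\ge0$. A *class* $\mathcal F$ consists of a set $\mathcal F_m$ of landscapes on $[M]^m$ for each $m$.

**Definition 9** (Tying). $\mathcal F$ is *closed under tying* if, for all $f\in\mathcal F_m$, all maps $h:[m]\to[B]$ and all permutations $\pi_1,\dots,\pi_m$ of $[M]$, the landscape $y\mapsto f(\pi_1(y_{h(1)}),\dots,\pi_m(y_{h(m)}))$ belongs to $\mathcal F_B$.

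Examples are landscapes of order $d$, landscapes with few relevant parameters, decision forests of bounded size, and landscapes that are $1$-Lipschitz for some weighted Hamming distance of total weight one. Increasing transformations and uniformly bounded perturbations of a closed class again form closed classes.

We compare two minimax numbers of exact evaluations, both at success probability $2/3$. Let $T_{\rm opt}(m)$ be the number needed to find $\theta$ with $f(\theta)\le\min f+\epsilon$ for every $f\in\mathcal F_m$. Let $T_{\rm top}(\alpha)$ be the supremum over $m$ of the number needed to find an $(\alpha,\epsilon)$-optimal configuration. Exhaustive search gives $T_{\rm opt}(m)\le M^m$, and global sampling gives $T_{\rm top}(\alpha)=O(1/\alpha)$.

**Theorem 10** (Global sampling vs. exhaustive search). *If $\mathcal F$ is closed under tying, then:*

*(a) $T_{\rm top}(\alpha)=O(\alpha^{-a})$ for some $a<1$ if and only if $T_{\rm opt}(m)=O(M^{bm})$ for some $b<1$.*

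*(b) $T_{\rm top}(\alpha)\le\alpha^{-o(1)}$ if and only if $T_{\rm opt}(m)\le e^{o(m)}$.*

*(c) $T_{\rm top}(\alpha)$ is bounded by a polynomial in $\ln(1/\alpha)$ if and only if $T_{\rm opt}(m)$ is bounded by a polynomial in $m$.*

The proof in Appendix D is constructive. It turns any optimizer for $\mathcal F$ into a configurator whose budget does not depend on the number of parameters.

## 9 Conclusion

We showed that, for bounded domains, random crossover reduces the search for a configuration in the best $\alpha$-fraction to about $\ln(1/\alpha)$ dimensions. This yields the optimal exponent for order-$d$ landscapes and identifies the classes closed under tying on which global sampling can be beaten.

The results are asymptotic, and we make no empirical claims. We do not account for the CPU time of individual runs or for minimizing the interpolant over $q^B$ offspring. The evaluation lower bound concerns $\epsilon=0$. The optimal total number of noisy runs at a fixed accuracy remains open, as does the removal of the $L^{o(1)}$ factors.

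## A Proof of Theorem 3

We first prove a hypercontractive inequality for tolerant sets. The induction follows the usual tensorization scheme (O'Donnell, 2014).

**Lemma 11.** *Let $k\ge2$ be an integer, $p\in[0,1]$ and $K=k(k-1)\gamma^{-(k-1)}$. Generate $X^1,\dots,X^k\in\Theta$ independently across parameters: with probability $p$ they share one uniform value of parameter $j$, and otherwise they receive independent uniform values. Then every nonempty $\gamma$-tolerant set $A$ satisfies*
$$\mathbb P(X^1,\dots,X^k\in A)\le\mu(A)^{k-pK}.$$

*Proof.* The left side is at most $\mu(A)$, so we may assume $pK<k-1$. Put $\sigma=1-pK/k\in(0,1]$.

*One parameter.* Let $v\ge0$ be a function on one domain with $\gamma\max v\le\mathbb Ev$, and let $u=v^\sigma$. We claim that
$$(1-p)(\mathbb Eu)^k+p\,\mathbb Eu^k\le(\mathbb Ev)^{\sigma k}.\tag{1}$$
This is trivial if $v\equiv0$. Otherwise, rescale so that $\mathbb Eu=1$. From $u\ge v(\max v)^{\sigma-1}$ we obtain $1\ge\gamma(\max v)^\sigma$, that is, $u\le1/\gamma$.

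The function
$$x\mapsto K(x\ln x-x+1)-\big(x^k-1-k(x-1)\big)$$
and its derivative vanish at $x=1$. Its second derivative $K/x-k(k-1)x^{k-2}$ is nonnegative on $(0,1/\gamma]$. The function is therefore nonnegative on $[0,1/\gamma]$. With $H=\mathbb E[u\ln u]$, this gives $\mathbb Eu^k\le1+KH$, so the left side of (1) is at most $1+pKH$.

Jensen's inequality for the probability density $u$ gives $\mathbb Ev=\mathbb E[u\cdot u^{1/\sigma-1}]\ge e^{(1/\sigma-1)H}$. So the right side of (1) is at least $e^{k(1-\sigma)H}=e^{pKH}$, which proves (1).

*Induction.* We show that all $\gamma$-tolerant sets $A_1,\dots,A_k$, possibly empty, satisfy
$$\mathbb P(X^l\in A_l\text{ for all }l)\le\prod_l\mu(A_l)^\sigma .$$
The case $m=0$ is trivial. For $m\ge1$, let $v_l(z)$ be the proportion of the section $\{x:(x,z)\in A_l\}$ in $\Theta_1\times\dots\times\Theta_{m-1}$, and put $u_l=v_l^\sigma$. Every section is $\gamma$-tolerant. Tolerance in the last parameter gives $\gamma v_l(z)\le\mu(A_l)=\mathbb Ev_l$.

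Condition on the last parameter of all $X^l$ and apply the induction hypothesis. The probability is then at most
$$(1-p)\prod_l\mathbb Eu_l+p\,\mathbb E\prod_lu_l\le\prod_l\Big((1-p)(\mathbb Eu_l)^k+p\,\mathbb Eu_l^k\Big)^{1/k}\le\prod_l\mu(A_l)^\sigma .$$
The first step is Hölder's inequality on the space consisting of an atom of mass $1-p$ and a copy of $\Theta_m$ of mass $p$. The second step is (1). Taking $A_l=A$ finishes the proof. ∎

We use the spread lemma in the form of Mossel et al. (2022, Theorem 1.2).

**Lemma 12** (Spread lemma). *There is a universal $C\ge1$ such that the following holds. Let $S$ be a random subset of a finite set $V$ with $|S|\le B$, where $B\ge2$. Suppose that $\kappa>1$ and $\mathbb P(I\subseteq S)\le\kappa^{-|I|}$ for all $I\subseteq V$. If $W$ contains each element of $V$ independently with probability $p\ge C\ln B/\kappa$, then $W$ contains a set from the support of $S$ with probability at least $0.9$.*

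*Proof of Theorem 3.* Let $\nu$ be the uniform distribution on $A$, with density $\phi=\mathbf 1_A/\mu(A)$. For $T\subseteq[m]$, write $\Theta_T=\prod_{j\in T}\Theta_j$, and let $\phi_T(x)=\mathbb E_{X\sim\mu}[\phi(X)\mid X_T=x_T]$ be the marginal density.

**Step 1: a random partition spreads $A$.** Fix a nonempty $J\subseteq[B]$. The set $T=h^{-1}(J)$ contains each parameter independently with probability $p=|J|/B$. Lemma 11 with $k=r+1$, together with $B\ge KL$, gives
$$\mathbb E_h\mathbb E_{\nu}\,\phi_T^{\,r}=\mathbb E_h\mathbb E_\mu\,\phi_T^{\,r+1}=\frac{\mathbb P(X^1,\dots,X^k\in A)}{\mu(A)^k}\le e^{pKL}\le e^{|J|}.$$
Put $R=(60B)^{1/r}$ and
$$G_h=\{x\in A:\ \phi_{h^{-1}(J)}(x)\le R^{|J|}\text{ for all nonempty }J\subseteq[B]\}.$$
By Markov's inequality and a union bound,
$$\mathbb E_h\,\nu(A\setminus G_h)\le\sum_{J\ne\emptyset}\Big(\frac{e}{60B}\Big)^{|J|}\le e^{e/60}-1<\frac1{20}.$$
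Thus $\nu(G_h)\ge1/2$ with probability at least $0.9$. Fix such an $h$.

**Step 2: a spread random set.** Let $\lambda=4CR\ln B$. Let $V$ consist of $B$ disjoint layers of $N\ge\lambda$ vertices each. Label the vertices of each layer by configurations, using every configuration equally often. Draw $x$ uniformly from $G_h$. Then, independently in each layer $b$, choose a uniform vertex among those whose label agrees with $x$ on block $b$. Let $S$ be the set of the $B$ chosen vertices.

Consider a nonempty $I$ with $\mathbb P(I\subseteq S)>0$. It has one vertex in each layer of some set $J$, and it prescribes $x_T$ for $T=h^{-1}(J)$. The prescribed value is that of an element of $G_h$, so it occurs with probability at most $2R^{|J|}/|\Theta_T|$. Given this value, the vertices of $I$ are chosen with probability $|\Theta_T|/N^{|J|}$. Hence
$$\mathbb P(I\subseteq S)\le(2R/N)^{|I|},$$
and Lemma 12 applies with $\kappa=N/(2R)\ge2\ln2>1$.

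**Step 3: from a random set to parents.** In each layer $b$, draw an infinite sequence of independent uniform vertices. Put its first $Z_b$ terms into $W$, where the $Z_b$ are independent Poisson variables with mean $\lambda$. Each vertex lies in $W$ independently with probability
$$1-e^{-\lambda/N}\ge\lambda/(2N)=C\ln B/\kappa .$$
So $W$ contains a set from the support of $S$ with probability at least $0.9$.

Since $\mathbb E2^{Z_b}=e^\lambda$, we have $\mathbb P(\max_bZ_b>q)\le Be^\lambda2^{-q}$. As $R\le60B^{1/r}$, this is at most $0.05$ for a suitable universal $C_0$. With probability at least $0.85$, the first $q$ terms of the sequences therefore contain a set from the support of $S$.

For $a\in[q]$, define parent $\theta^a$ by copying its block $b$ from the label of the $a$-th term in layer $b$, for every $b$. These parents are independent with distribution $\mu$. On the event above, some $x\in G_h\subseteq A$ agrees with a parent on each block, so it is an offspring. The overall probability is at least $0.9\cdot0.85>3/4$. ∎

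## B Proofs of the Upper Bounds

**Lemma 13.** *Any assignment of values to $\mathcal N_d$ extends to exactly one order-$d$ function on $[q]^B$.*

*Proof.* For $z\in\mathcal N_d$, let $\chi_z(y)=\prod_{b:z_b\ne1}\mathbf 1[y_b=z_b]$. Since $\mathbf 1[y_b=1]=1-\sum_{a\ne1}\mathbf 1[y_b=a]$, these $D$ functions span the order-$d$ functions. Sort $\mathcal N_d$ by the number of entries different from $1$. Then the matrix $(\chi_z(z'))_{z,z'\in\mathcal N_d}$ is triangular with unit diagonal, and hence invertible. ∎

*Proof of Theorem 5.* By Theorem 3, some epoch has an offspring with $f\le t$, except with probability $4^{-E}\le\delta/2$. In case (a), Lemma 13 gives $\hat f_e=f\circ\Phi_e$, so the best offspring is returned.

In case (b), the mean cost on $i_1,\dots,i_n$ has order $d$. By Lemma 13, $\hat f_e(y)$ equals the mean cost of $\Phi_e(y)$ on these instances for every $y$, including offspring that were never run. The offspring are independent of the instances. By Hoeffding's inequality, all $Eq^B$ means are within $\epsilon/2$ of their expectations, except with probability $2Eq^Be^{-n\epsilon^2/2}\le\delta/2$. The minimizer then satisfies $f\le t+\epsilon$. ∎

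*Proof of Proposition 8.* Draw one crossover $\Phi$. With probability at least $3/4$, some offspring has $g\le t$.

(a) Let $\xi_1,\dots,\xi_D$ be an orthonormal basis of the order-$d$ functions on $[q]^B$ under the uniform distribution. Let $\Pi(y,z)=\sum_l\xi_l(y)\xi_l(z)$ be the projection kernel. This function space is invariant under relabeling the values of each coordinate, so $\Pi(y,y)$ is constant and equals $D$. Consequently $|\Pi|\le D$ and $\mathbb E_z\Pi(y,z)^2=D$.

Draw $T=\lceil11D\ln(50q^B)/\epsilon^2\rceil$ independent pairs of a uniform $z_s\in[q]^B$ and an instance $i_s$. Return $\Phi(y)$ for a minimizer $y$ of
$$\hat g(y)=\frac1T\sum_{s=1}^T\Pi(y,z_s)\,c(i_s,\Phi(z_s)).$$
Given $\Phi$, the summands are bounded by $D$ in absolute value and have variance at most $D$. By Bernstein's inequality, all $\hat g(y)$ are within $\epsilon/2$ of their means, except with probability $2q^Be^{-T\epsilon^2/(11D)}\le1/25$.

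The projection fixes $g\circ\Phi$. By Cauchy–Schwarz, the mean of $\hat g(y)$ thus differs from $g(\Phi(y))$ by at most $\sqrt D\,\|(f-g)\circ\Phi\|_2$. Every offspring has distribution $\mu$, so by Markov's inequality this norm exceeds $5\eta$ with probability at most $1/25$. The total failure probability is at most $1/4+2/25<1/3$. Otherwise $|\hat g-g\circ\Phi|\le\epsilon/2+5\eta\sqrt D$ everywhere, which gives the claim.

(b) Duels compare values of $g\circ\Phi$. Call a point $y$ *dominated* by a list of points if every order-$d$ function with the same duel outcomes within the list is at least as large at $y$ as its minimum on the list. Enlarging the list preserves domination.

Let $\chi(y)\in\{0,1\}^D$ collect the basis functions from Lemma 13, and choose $s=O(D\ln D)$ with $2^s>(2s+1)^D$. Take any $s+1$ points $y_0,\dots,y_s$, sorted by increasing cost, and put $\Delta_j=\chi(y_j)-\chi(y_{j-1})$. By the pigeonhole principle, two distinct index sets have the same sum of the $\Delta_j$. Hence $\Delta_l=\sum_{1\le j<l}\beta_j\Delta_j$ for some $l\ge1$ and $\beta_j\in\{-1,0,1\}$, and so
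$$\chi(y_l)-\chi(y_0)=\sum_{1\le j<l}(1+\beta_j)\Delta_j .$$
The coefficients are nonnegative, so $y_l$ is dominated by $y_0,\dots,y_{l-1}$. It follows that in any list, at most $s$ entries are not dominated by the remaining entries.

Start with all of $[q]^B$ as survivors. In each round, draw $2s$ survivors independently and uniformly, sort them by duels, and remove all survivors they dominate. By exchangeability with one further draw, the expected surviving fraction is at most $s/(2s+1)<1/2$. After $\lceil B\log_2q\rceil+4$ rounds, no survivor remains with probability at least $15/16$. The best point drawn is then a best offspring. This uses $O(s\ln s\cdot B\ln q)=L^{d+1+o(1)}$ duels and fails with probability at most $1/4+1/16<1/3$. ∎

## C Proof of Theorem 6

Since $2^{-m}\ge\alpha$, we have $Q_\alpha(f)=\min f$.

(a) In both constructions below, $f$ is determined by a Gaussian vector $w$ with identity covariance, and an evaluation reveals a linear function of $w$. By Gram–Schmidt orthogonalization, $T$ evaluations amount to observing $\langle u_s,w\rangle$ for $s\le T$. Here $u_s$ is determined by the method's random seed and earlier observations, is orthogonal to the earlier vectors, and has length $0$ or $1$. Given the past, $\langle u_s,w\rangle$ is Gaussian with mean $\langle u_s,\mathbb Ew\rangle$ and variance $\|u_s\|^2$.

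*Case $d\ge2$.* We use a change of measure as in adaptive sensing (Arias-Castro et al., 2013). Consider the order-$d$ landscapes
$$f_w(\theta)=\Lambda\Big(\sum_j\theta_j-d\Big)^2+\sum_{|S|=d}w_S\prod_{j\in S}\theta_j .$$
Put $\lambda=2\sqrt{\ln(100N)}$. Let $w$ have mean $0$ under $\mathbb P_0$ and mean $-\lambda e_S$ under $\mathbb P_S$. Choose the constant $\Lambda$ so that $\|w\|_1<\Lambda/2$ with probability at least $0.99$ under each $\mathbb P_S$. On this event, every minimizer has exactly $d$ ones.

We have $f_w(\mathbf 1_{S'})=w_{S'}$ for every $d$-set $S'$. Under $\mathbb P_S$, the entry $w_S$ is the unique smallest one, except with probability $Ne^{-\lambda^2/4}=0.01$. A successful method therefore outputs $\mathbf 1_S$ with $\mathbb P_S$-probability at least $2/3-0.02$. Under $\mathbb P_0$, the average of this probability over $S$ is at most $1/N\le0.1$. So the total variation distance between the two laws of the transcript, including the seed, exceeds $1/2$ on average over $S$.

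By the chain rule, the Kullback–Leibler divergence of the transcript under $\mathbb P_0$ from that under $\mathbb P_S$ is $\frac{\lambda^2}2\mathbb E_0\sum_su_s(S)^2$. Its average over $S$ is at most $\lambda^2T/(2N)$. Pinsker's and Jensen's inequalities give $1/2<\sqrt{\lambda^2T/(4N)}$, that is, $T>N/\lambda^2$.

*Case $d=1$.* Let $f_w(\theta)=\sum_jw_j\theta_j$ with $\mathbb Ew=0$. Finding the minimizer requires the sign of every $w_j$. The posterior of $w_j$ is Gaussian with some mean $a_j$ and variance $1-b_j$, where $b_j=\sum_su_s(j)^2$. Since $\mathbb Ew_j^2=1$, we have $\mathbb Ea_j^2=\mathbb Eb_j$.

If $T\le m/25$, some $j$ has $\mathbb Eb_j\le1/25$. Given the transcript, its sign is guessed with probability at most $1/2+|a_j|/\sqrt\pi$ if $b_j\le1/2$, and at most $1/2+b_j$ otherwise. The success probability is thus at most $1/2+1/(5\sqrt\pi)+1/25<2/3$.

(b) We apply Assouad's method. Let $\beta=4\epsilon\le1/4$ and draw $\tau\in\{0,1\}^m$ uniformly. An instance is a pair $(j,s)$, where $j$ is uniform in $[m]$ and the bit $s$ equals $\tau_j$ with probability $1/2+\beta$. Its cost is $\mathbf 1[\theta_j\ne s]$. With $d_H$ the Hamming distance, $f(\theta)-\min f=2\beta\,d_H(\theta,\tau)/m$. Success thus means $d_H(\theta,\tau)\le m/8$, and success probability $2/3$ implies $\mathbb E\,d_H(\theta,\tau)\le5m/12$.

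Suppose the method sees $n\le m/(800\beta^2)$ instances in full. Flipping $\tau_j$ changes the law of one instance by a divergence of
$$\frac{2\beta}m\ln\frac{1+2\beta}{1-2\beta}\le\frac{16\beta^2}m .$$
By Pinsker's inequality, it changes the law of the sample by at most $0.1$ in total variation. Each bit of the output is therefore wrong with probability at least $0.45>5/12$, a contradiction. ∎

## D Proof of Theorem 10

Here we use $M$ parents that form a Latin hypercube, so that the offspring landscape stays in the class. Draw $h$ as in Algorithm 1 and independent uniform permutations $\pi_j$ of $[M]$. Define $\Psi:[M]^B\to[M]^m$ by $\Psi(y)_j=\pi_j(y_{h(j)})$.

**Lemma 14.** *Let $A\subseteq[M]^m$ with $\mu(A)\ge\alpha$, and put $c_M=1/(4\ln(4M))$. For every $B\ge1$, the image of $\Psi$ meets $A$ with probability at least $1/U$, where*
$$U=\min\Big\{2e^{2M^2L^2/B},\ \frac{2}{\alpha M^B}\big(1+Me^{-c_ML/B}\big)^B\Big\}.$$

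*Proof.* Let $\phi=\mathbf 1_A/\mu(A)$ and $Z=M^{-B}\sum_y\phi(\Psi(y))$. Then $\mathbb EZ=1$, so $\mathbb P(Z>0)\ge1/\mathbb EZ^2$. It suffices to show $\mathbb EZ^2\le U$.

Let $y,y'$ have Hamming distance $\ell$. The pairs $(\Psi(y)_j,\Psi(y')_j)$ are independent over $j$. Each is a uniform pair of equal values with probability $1-\ell/B$, and a uniform pair of distinct values otherwise. The corresponding transition operator multiplies functions of mean zero by
$$\rho=1-\frac{M\ell}{(M-1)B}.$$
Writing $\phi^{=S}$ for the orthogonal ANOVA components of $\phi$, we get
$$\mathbb E\,\phi(\Psi(y))\phi(\Psi(y'))=F(\rho):=\sum_S\rho^{|S|}\|\phi^{=S}\|_2^2\le F(|\rho|).$$
Thus $\mathbb EZ^2\le\mathbb EF(|\rho|)$ with $\ell\sim\mathrm{Bin}(B,1-1/M)$. Lemma 11 with $k=2$ and $\gamma=1/M$ gives $F(p)\le e^{2MpL}$ for $p\in[0,1]$.

*First bound.* The variable $\rho$ is an average of $B$ independent centered variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{2ML|\rho|}\le2e^{2M^2L^2/B}$.

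*Second bound.* Put $p_0=1/(4M)$. Then $F(p_0)\le e^{L/2}$, and also $F(1)=1/\mu(A)\le e^L$. For $p=p_0^s$ with $s\in[0,1]$, Hölder's inequality gives
$$F(p)\le F(p_0)^sF(1)^{1-s}\le e^{L(1-s/2)} .$$
Since $s\ge(1-p)/\ln(4M)$, we obtain $F(p)\le\alpha^{-1}e^{-2c_ML(1-p)}$. This also holds for $p<p_0$, because then $F(p)\le e^{L/2}$ and $2c_M\le1/2$.

Let $x=e^{-c_ML/B}$. If $M\ge3$, then $\rho\ge-1/2$, so $1-|\rho|\ge\ell/(2B)$ and $F(|\rho|)\le x^\ell/\alpha$. If $M=2$, then $1-|\rho|=2\min\{\ell,B-\ell\}/B$, so $F(|\rho|)\le(x^\ell+x^{B-\ell})/\alpha$, and $B-\ell$ has the same law as $\ell$. In both cases,
$$\mathbb EZ^2\le\frac2\alpha\,\mathbb Ex^\ell\le\frac{2}{\alpha M^B}(1+Mx)^B. \qquad∎$$

*Proof of Theorem 10.* On $[M]^m$, the quantile of level $M^{-m}$ is the minimum. Hence $T_{\rm opt}(m)\le T_{\rm top}(M^{-m})$, which proves all three "only if" statements.

Conversely, let $f\in\mathcal F_m$. Draw $\Psi$, run an optimizer for $\mathcal F_B$ on $f\circ\Psi\in\mathcal F_B$, and evaluate its output. By Lemma 14 with $A=\{f\le Q_\alpha(f)\}$, this output is $(\alpha,\epsilon)$-optimal with probability at least $2/(3U)$. The best of $\lceil2U\rceil\le3U$ independent trials fails with probability at most $e^{-4/3}<1/3$. Thus, for every $B\ge1$,
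$$T_{\rm top}(\alpha)\le3U\,\big(T_{\rm opt}(B)+1\big).\tag{2}$$

(a) We may assume $0<b<1$. Choose $\kappa>0$ so small that $1+Me^{-c_M/\kappa}\le M^{(1-b)/2}$. For large $L$, take $B=\lfloor\kappa L\rfloor$. The second bound on $U$ turns (2) into
$$T_{\rm top}(\alpha)=O\big(\alpha^{-1}M^{-(1-b)B/2}\big)=O\big(\alpha^{-1+\kappa(1-b)(\ln M)/2}\big).$$

(b) Take $B=\lceil\kappa L\rceil$ for a fixed $\kappa>0$. The first bound on $U$ gives $T_{\rm top}(\alpha)\le\exp(2M^2L/\kappa+o(L))$. Since $\kappa$ can be arbitrarily large, the claim follows.

(c) Take $B=\lceil2M^2L^2\rceil$. Then $U\le2e$, and the right side of (2) is bounded by a polynomial in $L$. ∎
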